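# Reproducing Gneiting-type and other covariance functions with a single ergodic cosine wave: a sharp spectral threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous spectral algorithms build random fields from cosine waves whose phase is linear in space. Such a wave reproduces the target covariance on average over realizations, but not within one realization. Whether another phase can do so is shown to depend on the tail of the spectral measure $F$. If $-\ln F(|\xi|>R)/(R\ln R)$ is unbounded as $R\to\infty$, every stationary wave is plane, and every substitution random field reduces to a single band. If $F$ has a density bounded below by $c\exp(-A|\xi|\ln(2+|\xi|))$, there is a smooth wave that has exactly this spectral density and is ergodic under every nonzero translation. The two cases are exhaustive for radially nonincreasing densities with a finite moment of positive order.

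A similar dichotomy holds for Gneiting-type covariances in two or more space dimensions, provided that the temporal variogram is unbounded with an absolutely continuous spectral measure and that the spatial mixing measure is not lacunary. Matérn, powered exponential and Cauchy spatial structures admit an ergodic wave. The Gaussian structure does not, and in that case no wave with a continuous phase has smaller limiting fluctuations than the substitution wave of Allard, Emery, Lacaux and Lantuéjoul. Existence is proved by a category argument, which gives no convergence rate.

*Keywords:* substitution random field; ergodicity; spectral measure; phase modulation; Gneiting class.

## 1 Introduction

Simulated random fields are often used, and judged, one realization at a time. For the experimental variogram of a realization to approach the model on large domains, the field should be ergodic (Lantuéjoul, 1991). Continuous spectral methods (Shinozuka, 1971; Matheron, 1973) do not have this property. They start from the plane wave $\sqrt2\cos(\langle\Omega,x\rangle+\Phi)$, where $\Omega$ follows the spectral measure $F$ of the target covariance $C$ and $\Phi$ is a uniform phase. The experimental covariance of this wave converges to $\cos\langle\Omega,h\rangle$ instead of $C(h)$. Combining $p$ waves leaves an error of order $p^{-1/2}$, however large the domain is.

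To simulate the space-time covariances of Gneiting (2002), Allard et al. (2020) replaced the temporal part of the linear phase with an intrinsic random field. They observed that the experimental variograms then fluctuate slightly less. Their phase is still linear in space, so the error does not disappear. This raises the question of whether the substitution can be completed. Given $C$ on $\mathbb R^d$, is there a random field $D$ such that

$$Z(x)=\sqrt2\cos\bigl(D(x)+\Phi\bigr)\tag{1}$$

has covariance exactly $C$ and is ergodic?

Partial answers are known. A centered Gaussian $D$ produces the covariances for which $-\ln C$ is a variogram (see Lantuéjoul, 2002, for substitution models). This excludes every covariance that vanishes somewhere, and also the Gneiting–Matérn model (Section 5.2). In signal processing, (1) is a constant-envelope signal. Slow frequency modulation approximates a given spectrum by Woodward's theorem (Blachman and McAlpine, 1969), and numerical designs are available (Doerry and Marquette, 2013; Callegari, 2014), but these do not give an exact spectrum.

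There are also obstructions. A band-limited function of modulus one is a pure exponential (see Picinbono, 1997, on constant-amplitude signals). Using a theorem of Eremenko and Ostrovskii (2007), Borichev et al. (2017) proved that a stationary unimodular sequence is a plane wave if its spectrum lies in an arc of length less than $\pi$. They asked what other restrictions apply to the spectra of ergodic unimodular sequences. To the best of our knowledge, the boundary between existence and nonexistence has not been located in continuous space.

This work locates it at spectral tails of order $\exp(-AR\ln R)$. Section 2 gives the definitions. Section 3 shows that lighter tails allow plane waves only. Section 4 obtains ergodic waves when the spectral density has a lower bound of that order. Section 5 treats the Gneiting class, whose spectral density may degenerate along the axis of temporal frequencies. Section 6 compares the results with existing constructions, and Section 7 concludes. The longer proofs are in the appendices.

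## 2 Theoretical background

### 2.1 Waves and substitution random fields

Covariances are normalized so that $C(0)=1$, and measurable versions of random fields are used. The letter $\Phi$ always denotes an independent uniform variable on $(0,2\pi)$.

A *wave* on $\mathbb R^d$ is a strictly stationary, mean-square continuous, complex random field $V$ with $|V|=1$, whose distribution is invariant under multiplication by constants of modulus one. Its spectral measure $F$ is defined by

$$\mathbb E\bigl[V(x+h)\overline{V(x)}\bigr]=\int e^{i\langle\xi,h\rangle}F(d\xi).$$

The field $\sqrt2\,\mathrm{Re}\,V$ is centered, with covariance $\int\cos\langle\xi,h\rangle F(d\xi)$. The wave is *plane* if there is a random vector $\Omega$ such that $V(x)=V(0)e^{i\langle\Omega,x\rangle}$ almost surely (a.s.) for each $x$.

A *substitution random field* is a composition $Z=X\circ D$ of two independent real random fields (Lantuéjoul, 2002):

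- the directing function $D$ on $\mathbb R^d$ has strictly stationary increments, is continuous in probability and vanishes at $0$;
- the coding process $X$ on $\mathbb R$ is strictly stationary and mean-square continuous, with zero mean and unit variance.

For each real $\kappa$, the field $e^{i(\kappa D+\Phi)}$ is a wave. If $F_\kappa$ is its spectral measure and $F_X$ that of $X$, then $Z$ has spectral measure

$$F=\int F_\kappa\,F_X(d\kappa).\tag{2}$$

Conversely, a wave with continuous paths equals $e^{i(D+\Phi)}$, where $D$ is the continuous argument of $V/V(0)$. Then $\sqrt2\,\mathrm{Re}\,V$ is the substitution random field (1).

### 2.2 Ergodicity

We call a stationary field *totally ergodic* if the translation by each $v\ne0$ is ergodic on its own. This implies ordinary ergodicity. It also allows averages to be taken along a single transect, or in time only.

**Proposition 1.** *Let $V_1,\dots,V_p$ be independent copies of a totally ergodic wave with real covariance $C$. Then $\tilde Z=\sqrt{2/p}\,\sum_j\mathrm{Re}\,V_j$ is totally ergodic and, for every $h$ and every $v\neq0$,*

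$$\frac1m\sum_{l=1}^{m}\tilde Z(lv)\,\tilde Z(lv+h)\longrightarrow C(h)\quad\text{a.s. as }m\to\infty .$$

*The finite-dimensional distributions of $\tilde Z$ become Gaussian as $p\to\infty$.*

*Proof.* An eigenfunction of the flow of translations along $v$ is invariant under some nonzero translation, so it is constant. This flow is therefore weakly mixing, and so is the product of $p$ copies of it. Every nonzero time of a weakly mixing flow is ergodic. The ergodic theorem and the central limit theorem complete the proof. ∎

### 2.3 The extended Gneiting class

This class consists of the covariances

$$C(h,u)=\frac1{(1+\gamma(u))^{k/2}}\;\varphi\!\left(\frac{|h|^2}{1+\gamma(u)}\right),\qquad(h,u)\in\mathbb R^k\times\mathbb R,\tag{3}$$

where $\varphi(t)=\int e^{-rt}\mu(dr)$ and $\gamma$ is a continuous variogram (Gneiting, 2002; Zastavnyi and Porcu, 2011). We make the following assumption.

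**(G)** The mixing measure $\mu$ is a probability on $(0,\infty)$. The variogram $\gamma(u)=\int(1-\cos ux)\,\mathcal X(dx)$ is unbounded, and its symmetric spectral measure $\mathcal X$ is absolutely continuous.

Under (G), Allard et al. (2020, Theorems 2 and 3 and Proposition 2) proved that $C$ has a spectral density, and that its spectral measure is

$$F(d\omega,d\tau)=\int_0^\infty(4\pi r)^{-k/2}e^{-|\omega|^2/4r}\,\mathcal L_{|\omega|^2/4r}(d\tau)\,d\omega\;\mu(dr).\tag{4}$$

Here $\mathcal L_\lambda$ is the infinitely divisible law with characteristic function $e^{-\lambda\gamma}$.

## 3 Light spectral tails

Define the tail index

$$\alpha(F)=\limsup_{R\to\infty}\frac{-\ln F(|\xi|>R)}{R\ln R}\in[0,\infty].$$

**Theorem 1.** *Let $F$ be a probability measure on $\mathbb R^d$ with $\alpha(F)=\infty$.*

1. *Every wave with spectral measure $F$ is plane.*
2. *Every substitution random field with spectral measure $F$ is a single band: there is a random vector $\Omega$ such that $Z(x)=X(\langle\Omega,x\rangle)$ a.s. for each $x$. If $D$ has continuous paths and $F\ne\delta_0$, then $D(x)=\langle\Omega,x\rangle$.*
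3. *If $d\ge2$ and $F$ has a density, no substitution random field with spectral measure $F$ is ergodic.*

The proof is given in Appendix A. The tail needs to be small only along a sequence of radii, and no moment of $F$ is assumed. The idea is to remove the frequencies above $R$ and to count the inflection points of the phase of what remains. There are $O(\ln R)$ of them on an interval much longer than $\ln R$, and stationarity then leaves none in the limit.

## 4 Ergodic waves

### 4.1 Existence

**Theorem 2.** *Let $f$ be a probability density on $\mathbb R^d$. Let $E$ be either empty or a coordinate subspace of dimension at most $d-2$. Assume that there is $A>0$ with the following property: for every $\delta>0$, there is $c_\delta>0$ such that*

$$f(\xi)\ge c_\delta\exp\bigl(-A|\xi|\ln(2+|\xi|)\bigr)\quad\text{for a.e. }\xi\text{ with }\operatorname{dist}(\xi,E)\ge\delta.\tag{5}$$

*Then there is a totally ergodic wave with infinitely differentiable paths and spectral density $f$.*

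The distance to the empty set is infinite by convention. No continuity or symmetry of $f$ is required. For every finite $A>0$, the density proportional to $\exp(-A|\xi|\ln(2+|\xi|))$ has tail index $A$. Hence the condition $\alpha(F)=\infty$ in Theorem 1 cannot be replaced with any finite lower bound.

### 4.2 Principle of the construction

The proof, deferred to Appendix B, starts from the plane wave and repeats the following operation.

1. Draw two copies of the current wave that are nearly independent and whose mean frequencies differ by a vector $\nu$ of a fine lattice.
2. Use the two copies alternately on thick slabs orthogonal to $\nu$. With this orientation, the linear parts of their phases agree along each interface.
3. Smooth the phase across the interfaces with a band-limited kernel.
4. Discard a small proportion of the resulting waves. Replace them with plane waves chosen so that the spectral density is again exactly $f$.

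Each realization now averages two copies, which nearly halves the variance of its spatial averages. The interfaces send some energy to unwanted frequencies. Because the phase is band-limited, this energy decays faster than the bound (5), and this is what makes the last step possible.

### 4.3 Isotropic covariances

**Theorem 3.** *Let $F$ have a radial nonincreasing density on $\mathbb R^d$, with $\int|\xi|^\epsilon F(d\xi)<\infty$ for some $\epsilon>0$. The following assertions are equivalent:*

- *(a) $\alpha(F)<\infty$;*
- *(b) some wave with spectral measure $F$ is not plane;*
- *(c) some wave with spectral measure $F$ is smooth and totally ergodic.*

*If $d\ge2$, they are also equivalent to the existence of an ergodic substitution random field with spectral measure $F$.*

*Proof.* The frequency of a plane wave is translation invariant and has law $F$, so (c) implies (b). Theorem 1 shows that (b) implies (a).

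Assume (a), so that $F(|\xi|>R)\ge e^{-AR\ln R}$ for some $A$ and all large $R$. Write $f(R)$ for the density at radius $R$. Monotonicity and Markov's inequality give, for every $S>0$,

$$F(|\xi|>R)\le c\,f(R)S^d+c\,S^{-\epsilon}.$$

Choose $S$ so that the last term equals $\frac12e^{-AR\ln R}$. Then $f(R)\ge c'e^{-A(1+d/\epsilon)R\ln R}$. By monotonicity, (5) holds with $E$ empty, and Theorem 2 gives (c).

The last assertion follows from (c) and from the third part of Theorem 1. ∎

This settles the question for every covariance $\varphi(|h|^2)$, with $\varphi$ completely monotone, that is Hölder continuous and vanishes at infinity.

## 5 Gneiting-type covariances

### 5.1 The dichotomy

For the covariances (3), the threshold can be read from the mixing measure. Put

$$\beta(\mu)=\limsup_{r\to\infty}\frac{-\ln\mu([r,\infty))}{r\ln^2r}\in[0,\infty].$$

We call $\mu$ *nonlacunary* if there are $b>1$ and $\vartheta<1$ such that $\mu((r^b,\infty))\le\vartheta\,\mu([r,\infty))$ for all large $r$. This holds for bounded supports, and for power-law, gamma and Weibull tails.

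**Theorem 4.** *Let $k\ge2$, and let $C$ be a covariance (3) that satisfies (G).*

1. *If $\beta(\mu)<\infty$ and $\mu$ is nonlacunary, there is a smooth directing function $D$ such that $\sqrt2\cos(D(x,t)+\Phi)$ has covariance $C$ and is totally ergodic.*
2. *If $\beta(\mu)=\infty$, every substitution random field with covariance $C$ has the form $Z(x,t)=X(\langle\Omega_t,x\rangle+D(0,t))$, and $Z(\cdot,t)$ is not ergodic for any $t$. If $D$ has continuous paths, then*

$$D(x,t)=\langle\Omega,x\rangle+D(0,t),\tag{6}$$

*and $Z$ is not ergodic in space-time either.*

The proof is in Appendix C. The directing function of Allard et al. (2020) has the form (6). When $\beta(\mu)=\infty$, this form is thus forced on every continuous directing function, whatever the coding process.

### 5.2 Illustrations

Table 1 applies Theorem 4 to some spatial structures. The answer does not depend on the temporal variogram.

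**Table 1.** Existence of an ergodic wave with continuous paths for (3), under (G) and with $k\geq 2$.

| $\varphi(t)$ | $\mu$ | $\beta(\mu)$ | Ergodic wave |
|---|---|---|---|
| $e^{-rt}$ and finite mixtures | finite support | $\infty$ | no |
| $(1-e^{-t})/t$ | uniform | $\infty$ | no |
| $e^{t^2}\operatorname{erfc}t$ | half-normal | $\infty$ | no |
| $(1+t)^{-s}$, $s>0$ | gamma | $0$ | yes |
| $\exp(-t^{s})$, $0<s<1$ | positive stable | $0$ | yes |
| Matérn | inverse gamma | $0$ | yes |

In the last two rows, a centered Gaussian directing function in (1) cannot give $C$. If it did, $C^{1/2}$ would be a covariance, and so would its integral in $h$. That integral is a finite multiple of $(1+\gamma(u))^{k/4}$, which is not maximal at $u=0$.

## 6 Discussion

### 6.1 Comparison of the simulation approaches

The numerical comparison in Allard et al. (2020) uses $\varphi(t)=e^{-rt}$. In this case their directing function is

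$$D_*(x,t)=\langle\Omega,x\rangle+\frac{|\Omega|}{2\sqrt r}\,W(t),\qquad\Omega\sim\mathcal N(0,2rI_k),$$

where $W$ is an independent Gaussian intrinsic field with variogram $\gamma$. For a field (1), let $S(h,u)$ be the limit of the averages of $Z(x,t)Z(x+h,t+u)$ over growing space-time cubes.

**Proposition 2.** *Assume (G), $k\geq2$ and $\varphi(t)=e^{-rt}$. Put*

$$S_*(h,u)=\cos\langle\Omega,h\rangle\,\exp\bigl(-|\Omega|^2\gamma(u)/4r\bigr).$$

*For every field (1) with covariance $C$ and continuous $D$, and every convex function $\Psi$,*

$$\mathbb E\,\Psi(S(h,u))\ge\mathbb E\,\Psi(S_*(h,u)).$$

*For the directing function $D_*$, one has $S=S_*$.*

*Proof.* Multiplying $D$ by an independent random sign does not change the law of $Z$. We may thus assume that $\mathbb Ee^{iD(h,u)}=C(h,u)$. Compare (6) with (4). By injectivity of the Fourier transform in $h$, we have $\Omega\sim\mathcal N(0,2rI_k)$ and

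$$\mathbb E[e^{iD(0,u)}\mid\Omega]=e^{-|\Omega|^2\gamma(u)/4r}.$$

Since $\Omega$ is translation invariant, $\mathbb E[S(h,u)\mid\Omega]=\mathbb E[\cos D(h,u)\mid\Omega]=S_*(h,u)$. Jensen's inequality gives the first claim.

For $D_*$, write the product of cosines as a sum. The term containing $2\langle\Omega,x\rangle$ averages to zero in $x$. The other term depends only on $\Omega$ and on $W(t+u)-W(t)$. This Gaussian process is ergodic, because its spectral measure has no atom. The average therefore converges to $S_*$. ∎

### 6.2 Relation to earlier results

A symmetric infinitely divisible law is the spectral measure of a wave with Gaussian phase. For these waves, Theorem 1 reduces to the classical fact that such a law is normal if its tail index is infinite (Sato, 1999, Section 26). The theorem shows that this tail bound is a consequence of constant modulus and stationarity alone.

The proof of Theorem 2 borrows two ideas. One is the use of Baire category to obtain ergodic measures (Parthasarathy, 1961; see also Israel and Phelps, 1984). The other is the lamination of gradients used in convex integration (Müller and Šverák, 2003). The additional work lies in keeping the whole spectral density fixed.

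## 7 Conclusions and Perspectives

For the isotropic and Gneiting-type covariances covered by Theorems 3 and 4, there are two possibilities. Either every continuous phase is linear in space, or a single smooth wave reproduces the whole covariance in almost every realization. In the second case, adding waves is needed only to approach Gaussian distributions.

Three questions are left open. First, Theorem 2 gives neither an efficient algorithm nor a rate of convergence for experimental variograms. Second, a single wave has an arcsine marginal distribution, and it would be useful to obtain ergodicity with a Gaussian coding process. Third, the existence proof does not cover Gneiting-type covariances with $k=1$, with a lacunary mixing measure, or without a spectral density.

## Appendix A. Proofs for light spectral tails

Fix a real even function $K$ whose Fourier transform is smooth, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $K$ is a Schwartz function with integral one. It extends to an entire function with $|K(x+iy)|\le ce^{2|y|}/(1+x^2)$. Put $K_R(z)=RK(Rz)$. In this appendix, $c$ denotes constants that depend only on $K$.

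### A.1 Waves on the line

Let $d=1$. There are a sequence $R\to\infty$ and numbers $A_R\to\infty$, with $A_R\le\ln R$, such that $F(|\xi|>R)\le e^{-A_RR\ln R}$. Put

$$\rho=\frac{A_R\ln R}{40},\qquad\varepsilon=F(|\xi|>R)^{1/2}.$$

Then $\rho/\ln R\to\infty$, $\rho^2/R\to0$ and $\varepsilon\le e^{-20R\rho}$.

*Step 1: an approximation without zeros.* Let $U=V*K_R$. This function is entire, and

$$|U(z)|\le ce^{2R|\mathrm{Im}\,z|},\qquad\mathbb E|U(x)-V(x)|^2\le\varepsilon^2\quad(x\in\mathbb R).$$

Put $g(z)=U(z)\overline{U(\bar z)}-1$. On the real line, $g$ is bounded and has spectrum in $[-4R,4R]$. Since $|V|=1$, it satisfies $\mathbb E|g(x)|\le c\varepsilon$. The reproducing formula $g(z)=\int K_{5R}(z-x)g(x)\,dx$ gives

$$\mathbb E\sup_{|z|\le\rho}|g(z)|\le c\,\varepsilon\,(1+R\rho)\,e^{10R\rho}\longrightarrow0.$$

The event $\mathcal E=\{\sup_{|z|\le\rho}|g|\le1/2\}$ thus has probability tending to one. On $\mathcal E$, we have $|U(z)||U(\bar z)|\ge1/2$ for $|z|\le\rho$. Hence $U=e^H$ in this disc, with $H$ holomorphic and $|\mathrm{Re}\,H|\le cR\rho$. The Borel–Carathéodory and Cauchy inequalities give $|H''|\le cR$ for $|z|\le\rho/2$.

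*Step 2: counting inflection points.* On $\mathcal E$, define

$$\psi(z)=\frac{H(z)-\overline{H(\bar z)}}{2i}\pm\frac{z^2}{2R},$$

with the sign chosen so that $|\psi''(0)|\ge1/R$. By Jensen's formula, $\psi''$ has at most $c\ln R$ zeros in $|z|\le\rho/4$. For real $x$, the first term of $\psi(x)$ is an argument of $U(x)$. Therefore

$$|e^{i\psi(x)}-V(x)|\le2|U(x)-V(x)|+\rho^2/R,\qquad|x|\le\rho .$$

Fix $\ell>0$. For an open interval $I$ of length $2\ell$, let $\delta(I)$ be the distance in $L^1(I)$ from $V$ to the set of functions $e^{i\phi}$ with $\phi$ smooth and either convex or concave. We have $\delta(I)\le4\ell$. By stationarity, the law of $\delta(I)$ does not depend on the position of $I$.

The interval $[-\rho/4,\rho/4]$ contains $m=\lfloor\rho/4\ell\rfloor$ disjoint intervals of this kind. On $\mathcal E$, at most $c\ln R$ of them contain a zero of $\psi''$. Averaging over the $m$ intervals gives

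$$\mathbb E\,\delta(I)\le2\ell\Bigl(2\varepsilon+\frac{\rho^2}R\Bigr)+4\ell\Bigl(\mathbb P(\mathcal E^c)+\frac{c\ln R}m\Bigr)\longrightarrow0.$$

Thus, a.s., $\delta((-\ell,\ell))=0$ for all integers $\ell\geq 1$.

*Step 3: passing to the limit.* Suppose that $e^{i\phi_n}\to V$ in $L^1(-\ell,\ell)$, with $\phi_n$ convex and $\phi_n(0)\in[0,2\pi)$. The concave case is symmetric. Van der Corput's lemma states that $|\int_Je^{i\phi}|\le4/\lambda$ whenever $\phi'$ is monotone and $|\phi'|\ge\lambda$ on the interval $J$.

If $\phi_n'(x_0)\to+\infty$ along a subsequence, for some interior point $x_0$, this lemma gives $\int_JV=0$ for every interval $J\subset(x_0,\ell)$. This contradicts $|V|=1$. The limit $-\infty$ is excluded in the same way, using $(-\ell,x_0)$. The derivatives $\phi_n'$ are therefore locally uniformly bounded. A subsequence of $\phi_n$ converges to a convex function $D$, and $V=e^{iD}$ almost everywhere on $(-\ell,\ell)$.

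Continuous arguments are unique up to a constant. Letting $\ell\to\infty$ thus gives a function $D$ that is convex or concave on all of $\mathbb R$. The process $e^{iD}$ is a version of $V$, by Fubini's theorem and continuity in probability.

For $t>0$, the process $x\mapsto\arctan(D(x+t)-D(x))$ is bounded and stationary. It is nondecreasing on the translation-invariant event that $D$ is convex. Its increments have zero expectation on that event, so they vanish there. The same holds when $D$ is concave. Hence $D$ is affine and $V$ is plane.

### A.2 Proof of Theorem 1

*Part 1.* The restriction of $V$ to any line is a wave with infinite tail index. Write $\partial_vV(x)=V(x+v)/V(x)$. By A.1, $\partial_v\partial_vV=1$ for every $v$, where identities hold a.s. at each point.

The operators $\partial_v$ are multiplicative and commute. They satisfy

$$\partial_{v+v'}V=\partial_vV\cdot\partial_{v'}V\cdot\partial_v\partial_{v'}V .$$

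Expanding $\partial_{v+v'}\partial_{v+v'}V=1$ gives $(\partial_v\partial_{v'}V)^2=1$. It follows that

$$\partial_{2v}\partial_{v'}V=(\partial_v\partial_{v'}V)^2=1\quad\text{for all }v,v'.$$

Thus $\partial_vV(x)$ does not depend on $x$. When $v$ is $s$ times the $j$th coordinate vector, A.1 shows that it equals $e^{is\Omega_j}$. Multiplying over the coordinates proves that $V$ is plane.

*Part 2.* If $F_X=\delta_0$, then $X$ is constant, $F=\delta_0$, and there is nothing to prove. Otherwise, choose $R_n\to\infty$, with $R_n\geq 3$, such that $F(|\xi|>R_n)\le e^{-2nR_n\ln R_n}$. By (2),

$$\int\sum_ne^{nR_n\ln R_n}F_\kappa(|\xi|>R_n)\,F_X(d\kappa)<\infty .$$

So $\alpha(F_\kappa)=\infty$ for $F_X$-almost every $\kappa$. For each such $\kappa\neq0$, Part 1 gives $e^{i\kappa D(x)}=e^{i\kappa\langle\Omega_\kappa,x\rangle}$ for some random vector $\Omega_\kappa$.

The variable $D(sv)-s\langle\Omega_\kappa,v\rangle$ belongs to $(2\pi/\kappa)\mathbb Z$ and tends to zero in probability as $s\to0$. It therefore vanishes with probability tending to one. Hence the vectors $\Omega_\kappa$ are a.s. equal to one vector $\Omega$. Consequently,

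$$\mathbb E\,|X(D(x))-X(\langle\Omega,x\rangle)|^2=\int\mathbb E\,|e^{i\kappa D(x)}-e^{i\kappa\langle\Omega,x\rangle}|^2F_X(d\kappa)=0.$$

If $D$ is continuous, then $D(x)-\langle\Omega,x\rangle$ is continuous, has values in a discrete set and vanishes at $0$. It is thus identically zero.

*Part 3.* Suppose that $Z=X(\langle\Omega,\cdot\rangle)$ is ergodic. By the ergodic theorem and Fubini's theorem, there is a realization whose experimental variogram converges to $1-C(h)$ for almost every $h$. This experimental variogram depends on $h$ only through $\langle\Omega,h\rangle$. Since $C$ is continuous, $C(h)=1$ for all $h$ orthogonal to $\Omega$. When $d\ge2$, some such $h$ is nonzero, which is impossible if $F$ has a density. ∎

## Appendix B. Proofs for the ergodic waves

### B.1 Elementary laws

Let $\mathcal V$ be the Polish group of smooth functions from $\mathbb R^d$ to the unit circle, with locally uniform convergence of all derivatives. The laws on $\mathcal V$ form a complete metric space for the Prokhorov distance, which is bounded by the total variation distance.

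Put $a=2/A$, and let $\Lambda_q=q^{-1}\mathbb Z^d$ for integers $q\ge1$. Let $\mathcal P_q$ be the set of functions

$$w(x)=\exp i\bigl(\langle n,x\rangle+\theta(x)\bigr),$$

where $n\in\Lambda_q$ and $\theta$ is a real trigonometric polynomial with frequencies in $\{\lambda\in\Lambda_q:|\lambda|<a\}$. We require $\theta(0)\in[0,2\pi)$, so that $w$ determines $n$ and $\theta$. These functions are periodic. Fourier coefficients are denoted by $\hat w(\lambda)$, and the quadratic mean over a period by $\|\cdot\|$.

A law on $\mathcal V$ is *elementary* if, for some $q$, it is the law of

$$V(x)=e^{i(\langle\eta,x\rangle+\Phi)}\,w(x+Y).\tag{7}$$

Here $(w,\eta)$ has a law $g(w,\eta)\,\pi(dw)\,d\eta$, where $\pi$ is a probability on $\mathcal P_q$, and $Y$ is independent and uniform on $(\mathbb R/2\pi q\mathbb Z)^d$. Given $(w,\eta)$, the field (7) is a wave with spectral measure $\sum_\lambda|\hat w(\lambda)|^2\delta_{\eta+\lambda}$. Its unconditional spectral density is therefore

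$$\xi\longmapsto\int\sum_\lambda|\hat w(\lambda)|^2g(w,\xi-\lambda)\,\pi(dw).\tag{8}$$

Let $\mathcal N$ be the set of elementary laws with spectral density $f$. It contains the plane wave, obtained with $w=1$ and $\eta\sim f$.

**Lemma 1.** *Let $0<a_1<a$ and $M'>0$. There are $A_1>A$ and $c$ with the following property. If $w=e^{i\phi}$ is periodic, $\phi$ is real, and $\nabla\phi$ is a trigonometric polynomial bounded by $M'$ with frequencies of norm at most $a_1$, then*

$$\sum_{|\lambda|\ge R}|\hat w(\lambda)|^2\le c\,e^{-A_1R\ln R},\qquad R\ge2 .$$

*Proof.* An entire function of exponential type $a_1$ that is bounded by $M'$ on $\mathbb R$ is bounded by $M'e^{a_1|\mathrm{Im}\,z|}$ (Boas, 1954). Applying this to the derivative of $\phi$ along lines gives $|\mathrm{Im}\,\phi(x+iy)|\le M'|y|e^{a_1|y|}$. By Parseval's identity,

$$\sum_\lambda|\hat w(\lambda)|^2e^{-2\langle\lambda,y\rangle}\le\exp\bigl(2M'|y|e^{a_1|y|}\bigr).$$

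Choose $s\in(0,1)$ and $A_1$ with $A<A_1<2s^2/a_1$. Average the inequality over the sphere $|y|=s\ln R/a_1$. For each $\lambda$, a fixed positive fraction of this sphere satisfies $-\langle\lambda,y\rangle\ge s|\lambda||y|$. The tail sum is thus at most

$$c\exp\bigl(-2s^2R\ln R/a_1+O(R^s\ln R)\bigr).\qquad\blacksquare$$

### B.2 Proof of Theorem 2

Let $G(V)$ be a real polynomial in the real and imaginary parts of finitely many values of $V$, scaled so that $|G|\le1$. Let $B$ be a compact subset of $\mathbb R^d\setminus\{0\}$. For a stationary law $P$, put

$$\mathfrak d(P)=\sup_{v\in B}\ \inf_{m\ge1}\ \mathrm{Var}_P\Bigl(\frac1m\sum_{l=1}^mG\bigl(V(\cdot+lv)\bigr)\Bigr).$$

The averages converge in $L^2(P)$ to the conditional expectation $G_v$ of $G$ given the events invariant under translation by $v$. Each average also has conditional expectation $G_v$, so the infimum equals $\mathrm{Var}_P\,G_v$.

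Each variance in the definition is jointly continuous in $(P,v)$, and $B$ is compact. Hence $\mathfrak d$ is upper semicontinuous. It is also $5$-Lipschitz for the total variation distance.

**Lemma 2.** *For every $P\in\mathcal N$ and $\varepsilon>0$, there is $P'\in\mathcal N$ within Prokhorov distance $\varepsilon$ of $P$ such that $\mathfrak d(P')\le\frac12\mathfrak d(P)+\varepsilon$.*

Admit this lemma for the moment. The closure $\overline{\mathcal N}$ is a nonempty complete metric space. Its elements are laws of smooth waves with spectral density $f$, because stationarity, phase invariance and covariances pass to weak limits. For each $\delta>0$, the set $\{\mathfrak d<\delta\}$ is open in $\overline{\mathcal N}$. It is dense, by finitely many applications of Lemma 2.

Let $G$ range over the scaled polynomials with rational coefficients in values at rational points. Take $B=\{1/j\le|v|\le j\}$ and $\delta=1/j$, for all integers $j\ge1$. By Baire's theorem, some $P\in\overline{\mathcal N}$ belongs to all the corresponding open sets. For this law, $G_v$ is constant for every such $G$ and every $v\ne0$. These functions $G$ span a dense subspace of $L^2(P)$, so $P$ is totally ergodic. ∎

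### B.3 Proof of Lemma 2

Let $0<\varepsilon<1/5$. It suffices to obtain errors that tend to zero with $\varepsilon$.

**Step 1: two nearly independent copies.** By (7), a wave with law $P$ can be written $V=\exp i(\langle\Omega,\cdot\rangle+\theta)$, with three properties:

- the frequencies of $\theta$ lie in a fixed lattice $\Lambda_{q_0}$ and have norm at most some fixed $a_0<a$;
- $\Omega$ has a conditional density given $\theta$;
- given $\Omega$, the field $V$ is a wave.

For a multiple $q$ of $q_0$, write $\Omega=\eta+n$ with $\eta\in[0,1/q)^d$ and $n\in\Lambda_q$. Then $V=e^{i\langle\eta,\cdot\rangle}w$ with $w\in\mathcal P_q$, and $(w,\eta)$ has a law $g(w,\eta)\pi(dw)d\eta$, where $\pi$ is the law of $w$. Randomizing by $(Y,\Phi)$ as in (7) does not change the law of $V$. So (8) equals $f$ for this pair $(g,\pi)$.

Let $H(V)$ be bounded and centered. Let $u$ be the product of $\mathbb E[H\mid\Omega=\cdot\,]$ and the density of $\Omega$. Then

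$$\mathbb E\,\bigl|\mathbb E[H\mid\eta]\bigr|=\int_{[0,1/q)^d}\Bigl|\sum_{n\in\Lambda_q}u(\eta+n)\Bigr|\,d\eta\ \xrightarrow[q\to\infty]{}\ \Bigl|\int u\Bigr|=0.\tag{9}$$

Indeed, convergence to $|\int u|$ holds for continuous compactly supported $u$, by Riemann sums. It extends to $L^1$ because the middle expression is $1$-Lipschitz in $u$.

Let $w_1,w_2$ be conditionally independent copies of $w$ given $\eta$. Define $n_i$, $\theta_i$ and $\Omega_i=\eta+n_i$ accordingly, and put $\nu=n_1-n_2=\Omega_1-\Omega_2$. The triple $(w_1,w_2,\eta)$ has a density $h$ with respect to $\pi\otimes\pi\otimes d\eta$. Integrating out either $w_i$ gives $g$.

By (9), $(\Omega_1,\Omega_2)$ converges in law to a pair of independent copies of $\Omega$. The limit law of $\nu$ therefore has a density. Compactness of the unit sphere and the portmanteau theorem give $\sup_{v\ne0}\mathbb P(\langle\nu,v\rangle=0)\to0$. We fix $q$ such that

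$$\mathrm{Var}\,\mathbb E[G(V)\mid\eta]\le\varepsilon,\qquad\sup_{v\ne0}\mathbb P(\langle\nu,v\rangle=0)\le\varepsilon.\tag{10}$$

**Step 2: lamination.** Let $L$ be independent and uniform on $\{N+1,\dots,2N\}$. Let $\chi_0$ be the indicator function of $[0,2\pi L)+4\pi L\mathbb Z$, and put $\sigma_0(s)=\int_0^s\chi_0$. Modulo $2\pi$, $\sigma_0(s)$ equals $s$ where $\chi_0=1$, and $0$ elsewhere. For $\nu\ne0$ and $s=\langle\nu,x\rangle$, it follows that

$$w_\flat:=w_2\exp i\bigl(\sigma_0(s)+\chi_0(s)(\theta_1-\theta_2)\bigr)=\chi_0(s)\,w_1+(1-\chi_0(s))\,w_2 .$$

Fix $a_1\in(a_0,a)$. Let $\chi$ and $\sigma$ be the convolutions of $\chi_0$ and $\sigma_0$ with the kernel $K_\zeta$ of Appendix A, where $\zeta=(a_1-a_0)/(2|\nu|)$. Define

$$w_3=w_2\exp i\bigl(\sigma(s)+\chi(s)(\theta_1-\theta_2)\bigr).$$

If $\nu=0$, put $w_3=w_1$.

The functions $\chi(s)$ and $\sigma(s)-s/2$ are real trigonometric polynomials of period $4\pi L$. Hence $w_3\in\mathcal P_{q'}$ with $q'=2q\,(2N)!$, and the periodic part of its phase has frequencies of norm at most $a_1$. The frequencies of $w_3$ itself lie in $\Lambda_q+\mathbb R\nu$.

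The kernel $K_\zeta$ is even and has integral one, so it reproduces affine functions. If $s$ is at distance $t>0$ from $2\pi L\mathbb Z$, then

$$|\chi(s)-\chi_0(s)|+|\sigma(s)-\sigma_0(s)|\le\int_{|y|\geq t}(1+|y|)\,|K_\zeta(y)|\,dy.\tag{11}$$

The same bound holds for derivatives, with $K_\zeta$ replaced by its derivatives. These bounds do not depend on $L$ and tend to zero as $t\to\infty$.

Take new independent variables $Y$, uniform on $(\mathbb R/2\pi q'\mathbb Z)^d$, and $\Phi$. Set

$$V_i(x)=e^{i(\langle\eta,x\rangle+\Phi)}w_i(x+Y),\qquad i=1,2,3.$$

The law $P_N$ of $V_3$ is elementary. Given $(\Omega_1,\Omega_2)$, the two fields $e^{i\langle\eta,\cdot\rangle}w_1$ and $e^{i\langle\eta,\cdot\rangle}w_2$ are independent waves. Therefore $(V_1,V_2,\Omega_1,\Omega_2)$ is independent of $(Y,\Phi,L)$. Moreover, $V_1$ and $V_2$ have law $P$, and are independent and identically distributed given $\eta$.

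Put $U=\langle\nu,Y\rangle/(4\pi L)$ modulo $1$. Given $L$ and $\nu\ne0$, this variable is uniform. Let $V_\flat$ equal $V_1$ if $U<1/2$, and $V_2$ otherwise. By exchangeability, $V_\flat$ has law $P$.

On $\{\nu\neq0\}$, the distance from $\langle\nu,Y\rangle$ to $2\pi L\mathbb Z$ tends to infinity in probability as $N\to\infty$. By (11), $V_3/V_\flat\to1$ in $\mathcal V$ in probability. Thus

$$P_N\to P,\qquad\|G(V_3)-G(V_\flat)\|_{L^2}\to0.\tag{12}$$

**Step 3: the variance is halved.** The map $(Y,\Phi)\mapsto(Y+v,\Phi+\langle\eta,v\rangle)$ preserves probability. It translates each $V_i$ by $v$ and adds $\langle\nu,v\rangle/(4\pi L)$ to $U$. Let $\Pi_v$ be the orthogonal projection of $L^2$ onto its invariant functions. Write

$$G(V_\flat)=\tfrac12\bigl(G(V_1)+G(V_2)\bigr)+\varsigma(U)\Delta,\qquad\Delta=\tfrac12\bigl(G(V_1)-G(V_2)\bigr),$$

where $\varsigma$ equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$.

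The projection of the first term is $\frac12(G_v(V_1)+G_v(V_2))$. By conditional stationarity, $\mathbb E[G_v(V_i)\mid\eta]=\mathbb E[G(V_i)\mid\eta]$. The variance of this projection is therefore

$$\tfrac12\mathrm{Var}_P\,G_v+\tfrac12\mathrm{Var}\,\mathbb E[G(V)\mid\eta]\le\tfrac12\mathfrak d(P)+\tfrac12\varepsilon,\qquad v\in B.\tag{13}$$

For the second term, expand $\varsigma(U)=\sum_{j\ne0}\varsigma_je^{2\pi ijU}$, where $|\varsigma_j|\leq1$, and fix an integer $J$. Given $\nu$, the translates of $\Delta$ by the multiples of $v$ form a stationary sequence. Let $\varrho_{\nu,v}$ be its uncentered spectral measure on $\mathbb R/2\pi\mathbb Z$. This measure has mass at most one and is unchanged by further conditioning on $L$. The mean ergodic theorem gives

$$\mathbb E\bigl[\,|\Pi_v(e^{2\pi ijU}\Delta)|^2\bigm|\nu,L\,\bigr]=\varrho_{\nu,v}\bigl(\{-j\langle\nu,v\rangle/(2L)\}\bigr).$$

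Suppose that $\langle\nu,v\rangle\ne0$, $J|\nu||v|\le N$ and $1\le|j|\le J$. The $N$ values of $L$ then give $N$ distinct points of the circle, so the average of the right-hand side over $L$ is at most $1/N$. Events depending only on $\nu$ are invariant. Using (10), we obtain

$$\|\Pi_v(\varsigma(U)\Delta)\|_{L^2}\le\bigl(\varepsilon+\mathbb P(J|\nu||v|>N)\bigr)^{1/2}+\Bigl(\sum_{|j|>J}|\varsigma_j|^2\Bigr)^{1/2}+\frac{2J}{\sqrt N}.$$

Let $N\to\infty$ and then $J\to\infty$. The bound tends to $\sqrt\varepsilon$, uniformly in $v\in B$. Together with (12) and (13), this gives

$$\limsup_{N\to\infty}\mathfrak d(P_N)\le\tfrac12\mathfrak d(P)+4\sqrt\varepsilon.\tag{14}$$

**Step 4: restoring the spectral density.** Let $h_M$ equal $h$ on the set where

$$\nu\ne0,\qquad\max\bigl(h,|n_1|,|n_2|,\|\theta_1\|_\infty,\|\theta_2\|_\infty\bigr)\le M,\qquad\operatorname{dist}(\eta+\Lambda_q+\mathbb R\nu,\,E)\ge1/M,$$

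and zero elsewhere. If $E$ is not empty, $E+\mathbb R\nu$ is a rational subspace of dimension at most $d-1$. Its sum with $\Lambda_q$ is then closed and has Lebesgue measure zero. So the mass of $h_M$ increases to $\mathbb P(\nu\ne0)\ge1-\varepsilon$. Fix $M$ for which this mass is at least $1-2\varepsilon$.

For an integer $J$ to be chosen, put

$$h_*(w_1,w_2,L,\eta)=\min_{|j|\le J}h_M\Bigl(w_1,w_2,\eta+\frac{j\nu}{2L}\Bigr).$$

Translations are continuous in $L^1(\mathbb R^d)$. By dominated convergence, for each fixed $J$, the mass of $h_*$ is at least $1-3\varepsilon$ when $N$ is large.

Replacing $h$ with $h_*$ in the definition of $V_3$ gives a measure $Q\le P_N$, with spectral density

$$f_Q(\xi)=\int\sum_\lambda|\hat w_3(\lambda)|^2\,h_*(w_1,w_2,L,\xi-\lambda).$$

The integral is taken with respect to $\pi\otimes\pi$ and the law of $L$. We show that $f_Q\le(1+2\varepsilon)f$ almost everywhere, by considering three regions.

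*Near $E$.* The frequencies of $w_3$ lie in $\Lambda_q+\mathbb R\nu$. Hence $f_Q(\xi)=0$ if $\operatorname{dist}(\xi,E)<1/M$.

*High frequencies.* We have $\sigma'=\chi$ and $|\chi|\le\|K\|_{L^1}$. Apply Bernstein's inequality to $\theta_2+\chi(s)(\theta_1-\theta_2)$. Where $h_M>0$, it shows that the gradient of the phase of $w_3$ is bounded by a constant depending only on $M$ and $a$. Since $h_*\le M$ and $|\eta|\le\sqrt d$, Lemma 1 gives, for large $|\xi|$,

$$f_Q(\xi)\le cM\exp\bigl(-A_1(|\xi|-\sqrt d)\ln(|\xi|-\sqrt d)\bigr).$$

As $A_1>A$, condition (5) provides $R_0$, independent of $N$ and $J$, such that $f_Q\le f$ for $|\xi|\ge R_0$ and $\operatorname{dist}(\xi,E)\ge1/M$.

*The remaining region.* There, (5) gives $f\ge c_0>0$, with $c_0$ independent of $N$ and $J$. Let $b_j$ and $b_j'$ be the Fourier coefficients of $\chi_0$ and $1-\chi_0$, which do not depend on $L$. Put

$$T(x)=\sum_{|j|\le J}e^{ij\langle\nu,x\rangle/(2L)}\bigl(b_jw_1(x)+b_j'w_2(x)\bigr).$$

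Then $\|w_\flat-T\|\le2(\sum_{|j|>J}|b_j|^2)^{1/2}$. By (11), $\|w_3-w_\flat\|\to0$ as $N\to\infty$. This convergence is uniform where $h_M>0$, because $\nu$ takes finitely many values there and $\theta_1-\theta_2$ is bounded. We can thus fix $J$ such that, for all large $N$ and wherever $h_M>0$,

$$(1+1/\varepsilon)\,M\,\|w_3-T\|^2\le\varepsilon c_0 .$$

For large $N$, the frequencies $\lambda+j\nu/(2L)$, with $\lambda\in\Lambda_q$ and $|j|\le J$, are distinct. The corresponding coefficients of $T$ are $b_j\hat w_1(\lambda)+b_j'\hat w_2(\lambda)$. Parseval's identity gives

$$\sum_{j\in\mathbb Z}|b_j\hat w_1(\lambda)+b_j'\hat w_2(\lambda)|^2=\tfrac12\bigl(|\hat w_1(\lambda)|^2+|\hat w_2(\lambda)|^2\bigr).$$

By the definition of $h_*$, and omitting the other arguments, $h_*(\xi-\lambda-j\nu/(2L))\le h(\xi-\lambda)$ for $|j|\le J$. Hence, by (8),

$$\int\sum_\lambda|\hat T(\lambda)|^2h_*(\xi-\lambda)\le\int\sum_{\lambda\in\Lambda_q}\frac{|\hat w_1(\lambda)|^2+|\hat w_2(\lambda)|^2}2\,h(\xi-\lambda)=f(\xi).$$

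Finally, $|\hat w_3|^2\le(1+\varepsilon)|\hat T|^2+(1+1/\varepsilon)|\hat w_3-\hat T|^2$. It follows that $f_Q\le(1+\varepsilon)f+\varepsilon c_0\le(1+2\varepsilon)f$ in this region.

*Conclusion.* Let $P_\xi$ be the law of the plane wave with frequency $\xi$, and define

$$P'=\frac Q{1+2\varepsilon}+\int P_\xi\,\Bigl(f(\xi)-\frac{f_Q(\xi)}{1+2\varepsilon}\Bigr)\,d\xi .$$

This is an elementary probability law with spectral density $f$, so $P'\in\mathcal N$. Both $P'$ and $P_N$ dominate $Q/(1+2\varepsilon)$, whose mass is at least $1-5\varepsilon$. Their total variation distance is thus at most $5\varepsilon$. By (12) and (14), for large $N$, the law $P'$ is within $6\varepsilon$ of $P$ and

$$\mathfrak d(P')\le\tfrac12\mathfrak d(P)+5\sqrt\varepsilon+25\varepsilon.\qquad\blacksquare$$

## Appendix C. Proofs for the Gneiting class

### C.1 Proof of Theorem 4, part 1

Let $b$ be the exponent in the definition of nonlacunarity. We first show that there is a constant $A_2$ such that, for all large $R$,

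$$\mathcal L_\lambda(d\tau)\ge e^{-A_2R\ln R}\,\mathbf 1_{\{|\tau|\le R\}}\,d\tau\qquad\text{whenever }R^{-b-1}\le\lambda\le R\ln R.\tag{15}$$

Write $\mathcal X=g(x)dx+\mathcal X_1+\mathcal X_2$ as a sum of symmetric nonnegative measures. Here $g$ is bounded, integrable and not almost everywhere zero, $\mathcal X_1$ is carried by $[-1,1]$, and $\mathcal X_2$ is finite. A variable with law $\mathcal L_\lambda$ splits accordingly into an independent sum $T_0+T_1+T_2$.

We have $\mathbb P(T_2=0)\ge e^{-\lambda\mathcal X_2(\mathbb R)}$. The variance of $T_1$ is $O(R\ln R)$, so $\mathbb P(|T_1|\le R)\ge1/2$ for large $R$.

The function $g*g$ is continuous and positive at $0$. It is therefore at least some $c>0$ on an interval $[-2s,2s]$. By induction, $g^{*2n}\ge c(cs)^{n-1}$ on $[-(n+1)s,(n+1)s]$. Take $n=\lceil2R/s\rceil$. On $[-2R,2R]$, the compound Poisson law of $T_0$ dominates the constant density

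$$e^{-\lambda\int g}\,\frac{\lambda^{2n}}{(2n)!}\,c\,(cs)^{n-1}\ \ge\ e^{-O(R\ln R)} .$$

Combining the three bounds proves (15).

Now put $r_0=R/\ln R$. Since $\beta(\mu)<\infty$ and $\mu$ is nonlacunary,

$$\mu([r_0,r_0^b])\ge(1-\vartheta)\,\mu([r_0,\infty))\ge e^{-O(R\ln R)}.$$

Let $\delta\le|\omega|\le R$ and $r\in[r_0,r_0^b]$. If $R\ge4/\delta^2$, then $\lambda=|\omega|^2/4r$ lies in the range of (15). Moreover, $(4\pi r)^{-k/2}e^{-\lambda}\ge e^{-O(R\ln R)}$. The constants implied here do not depend on $\delta$.

By (4), there is thus a constant $A$, independent of $\delta$, such that for all $R\ge R(\delta)$,

$$f(\omega,\tau)\ge e^{-AR\ln R}\quad\text{a.e. on }\{\delta\le|\omega|\le R,\ |\tau|\le R\}.$$

Using integer values of $R$ and enlarging $A$, we obtain (5) with $d=k+1$ and $E=\{\omega=0\}$. The dimension of $E$ is $1$, which is at most $d-2$ because $k\ge2$. Theorem 2 applies, and $D$ is the continuous argument of $V/V(0)$. ∎

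### C.2 Proof of Theorem 4, part 2

The spatial spectral measure $F_S$ is the mixture of the laws $\mathcal N(0,2rI_k)$ under $\mu$. A Chernoff bound for the chi-square distribution gives, for all $r,R>0$,

$$F_S(|\omega|>R)\le\mu([r,\infty))+2^{k/2}e^{-R^2/8r}.$$

Fix $A>0$. Since $\beta(\mu)=\infty$, there are arbitrarily large $r$ with $\mu([r,\infty))\le e^{-A^2r\ln^2r}$. Take $R=Ar\ln r$. The right-hand side is then at most $(1+2^{k/2})e^{-A^2r\ln^2r/8}$, while $R\ln R\sim Ar\ln^2r$. Thus $\alpha(F_S)\ge A/8$. As $A$ is arbitrary, $\alpha(F_S)=\infty$.

For fixed $t$, the field $Z(\cdot,t)$ is a substitution random field with spectral measure $F_S$. Its directing function is $D(\cdot,t)-D(0,t)$. Its coding process is $X(D(0,t)+\cdot)$, which is independent of $D$ because $X$ is stationary. Theorem 1 gives the stated form of $Z(\cdot,t)$ and shows that it is not ergodic.

If $D$ has continuous paths, Theorem 1 also gives $D(x,t)=\langle\Omega_t,x\rangle+D(0,t)$. The law of the increment

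$$D(x,t)-D(x,0)=\langle\Omega_t-\Omega_0,x\rangle+D(0,t)$$

does not depend on $x$. Letting $x$ tend to infinity along each axis forces $\Omega_t=\Omega_0$ a.s. This proves (6). Each realization of $Z$ is then invariant under the spatial translations orthogonal to $\Omega$, and the argument of Part 3 in A.2 excludes space-time ergodicity. ∎

## References

Allard, D., Emery, X., Lacaux, C. and Lantuéjoul, C. (2020). Simulating space-time random fields with nonseparable Gneiting-type covariance functions. *Statistics and Computing*, 30:1479–1495. Results are numbered as in arXiv:1912.02026.

Blachman, N. M. and McAlpine, G. A. (1969). The spectrum of a high-index FM waveform: Woodward's theorem revisited. *IEEE Transactions on Communication Technology*, 17:201–208.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Borichev, A., Sodin, M. and Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

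Callegari, S. (2014). Achievement of preassigned spectra in the synthesis of band-pass constant-envelope signals by rapidly hopping through discrete frequencies. arXiv:1412.6357.

Doerry, A. W. and Marquette, B. (2013). Random-phase radar waveforms with shaped spectrum. *Proceedings of SPIE*, 8714:87141G.

Eremenko, A. and Ostrovskii, I. V. (2007). On the 'pits effect' of Littlewood and Offord. *Bulletin of the London Mathematical Society*, 39:929–939.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. *Journal of the American Statistical Association*, 97:590–600.

Israel, R. B. and Phelps, R. R. (1984). Some convexity questions arising in statistical mechanics. *Mathematica Scandinavica*, 54:133–156.

Lantuéjoul, C. (1991). Ergodicity and integral range. *Journal of Microscopy*, 161:387–403.

Lantuéjoul, C. (2002). *Geostatistical Simulation: Models and Algorithms*. Springer.

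Matheron, G. (1973). The intrinsic random functions and their applications. *Advances in Applied Probability*, 5:439–468.

Müller, S. and Šverák, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics*, 157:715–742.

Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois Journal of Mathematics*, 5:648–656.

Picinbono, B. (1997). On instantaneous amplitude and phase of signals. *IEEE Transactions on Signal Processing*, 45:552–560.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Shinozuka, M. (1971). Simulation of multivariate and multidimensional random processes. *Journal of the Acoustical Society of America*, 49:357–368.

Zastavnyi, V. P. and Porcu, E. (2011). Characterization theorems for the Gneiting class of space-time covariances. *Bernoulli*, 17:456–465.
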